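# Learning Well-Conditioned Two-Layer ReLU Generators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative network must be learned from its outputs alone, since its latent inputs are never observed. Efficient algorithms are known for one layer. For two ReLU layers with worst-case weights, existing methods rely on independent hidden units or on exponentially many samples. We show that a two-layer ReLU generator can be recovered with polynomial time and sample complexity whenever its first layer is well conditioned, with bounded biases, and its second layer has full column rank. The hidden units may be strongly correlated, and the directions of the second-layer weights are recovered exactly. The degree of the polynomial depends on the conditioning and bias bounds.

## 1 Introduction

Generative adversarial networks and variational autoencoders describe a distribution as the image of a Gaussian vector under a neural network (Goodfellow et al., 2014; Kingma and Welling, 2014). Under suitable conditions such models are identifiable (Kivva et al., 2022) and have polynomial sample complexity (Bai et al., 2019). Neither fact supplies an efficient algorithm.

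On the computational side, one-layer generators are tractable. Their parameters are determined by the laws of single coordinates and of pairs, and can be found by direct estimation (Wu et al., 2019) or by adversarial training (Lei et al., 2020). A second layer mixes the coordinates and hides this structure. Wu et al. (2019) raised the problem of learning the model $x=W\,\mathrm{ReLU}(Az+b)$ and gave an algorithm based on separable nonnegative matrix factorization. It needs every hidden unit to fire alone in some sample, which takes exponentially many samples even for $A=I$ and $b=0$. That special case can be solved by independent component analysis (ICA), but independence is lost as soon as the rows of $A$ are not orthogonal. With no restriction on the weights, no polynomial-time statistical query algorithm exists (Chen et al., 2022).

This leaves the following question:

> *Can a nondegenerate two-layer ReLU generator be learned in polynomial time when its weights are worst-case and its hidden units are correlated?*

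**Our contributions.** We give a positive answer for every well-conditioned first layer with bounded biases and every second layer of full column rank (Theorem 2). To our knowledge this is the first such guarantee. The weights need not be random, sparse, nonnegative or nearly orthogonal, no warm start is required, and the condition number of $W$ plays no role. The result has two parts:

1. For any distribution satisfying a Poincaré inequality, we find in polynomial time all nondegenerate supporting hyperplanes of constant probability mass (Theorem 1). No independence is assumed.
2. We prove that each hidden unit defines such a hyperplane, and that these hyperplanes can be told apart from all others.

The same method recovers the last layer of a Lipschitz generator of any depth that injects Gaussian noise before its last activation (Theorem 3).

## 2 Related Work

### 2.1 Generative modeling viewpoint

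Beyond one layer, Chen et al. (2023) learn polynomial generators with smoothed weights. Allen-Zhu and Li (2023) analyze hierarchical ReLU generators with sparse activations and outputs at several resolutions. Neither setting covers ours. The lower bound of Chen et al. (2022) uses more hidden units than outputs, so it does not apply when $W$ has full column rank.

The supervised problem, in which $z$ is observed, is better understood; see Ge et al. (2019) and, for positive output weights, Diakonikolas et al. (2026) and Zheng (2026). Those algorithms use the inputs, which we do not have.

### 2.2 Matrix factorization viewpoint

Recovering $W$ is a dictionary learning problem whose coefficients are dense, nonnegative and dependent. ICA needs independent coefficients (Frieze et al., 1996; Goyal et al., 2014). Separable factorization needs samples with one active coefficient (Arora et al., 2012). Li and Liang (2017) allow strong correlations but start near the solution. Other dictionary learning guarantees assume independent sparse coefficients (Spielman et al., 2012), or mixed moments that are zero or small (Barak et al., 2015; Ma et al., 2016). List-decodable subspace recovery attains small error when the inliers are certifiably anti-concentrated (Bakshi and Kothari, 2021). Here, on the event that one unit is zero, each other unit is also zero with constant probability.

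Several of our tools come from this literature. Bounding centered polynomials by iterating a Poincaré inequality appears in Kothari and Steinhardt (2017) and Liu and Li (2022). Gaussian contraction of a tensor, analyzed by matrix concentration, is due to Ma et al. (2016); see also Schramm and Steurer (2017). Our refinement is a form of trimmed least squares (Shen and Sanghavi, 2019), and choosing candidates by their zeros follows Spielman et al. (2012). The main new step is Lemma 5, which uses an atom of one marginal in place of a tensor decomposition.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|\cdot\|$ for the spectral norm. For a function $g$ of the random vector under discussion, $\|g\|_q$ is its $L^q$ norm. The entrywise power of a matrix is $\Sigma^{\circ q}$, the standard normal distribution function is $\Phi$, and $v_{-i}$ is $v$ without its $i$-th entry.

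We observe independent copies of
$$x=Wh+c,\qquad h=\mathrm{ReLU}(y+b),\qquad y=Az,\qquad z\sim\mathcal N(0,I_k),$$
where $A\in\mathbb R^{p\times k}$, $W\in\mathbb R^{d\times p}$ and $p\ge2$. By homogeneity of ReLU we take the rows $a_i$ of $A$ to be unit vectors. The distribution depends on $A$ only through $\Sigma=AA^\top$.

**Assumption 1.** The matrix $W$ has rank $p$. For constants $\kappa\ge1$, $\lambda\in(0,1]$ and $B\ge 0$:

1. $\|\Sigma\|\le\kappa$, and $|b_i|\le B$ for all $i$.
2. Every principal submatrix of $\Sigma$ of order at most three has least eigenvalue at least $\lambda$.
3. Every set of at most $r=\lceil 2^{10}\kappa/\Phi(-B)^4\rceil$ rows of $A$ is linearly independent.

**Remark 1.** The conditions on $A$ hold whenever $\lambda I\preceq\Sigma\preceq\kappa I$. They also allow singular $\Sigma$. For example, they hold with high probability for uniformly random unit rows when $p=O(k)$ and $k$ is large.

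The algorithm is given $p,\kappa,\lambda,B$. Samples are exact, and we use real arithmetic with Gaussian sampling and eigendecomposition as polynomial-time primitives. The symbols $C,c_1,c_2,\dots$ denote positive constants that depend only on the constants in the hypotheses, never on $p,d,k$. The value of $C$ may change between occurrences.

### 3.1 Motivation and Discussion

The samples lie in a cone with apex $c$ whose edges are the columns of $W$. One could try to read $W$ off the edges, but samples almost never land on them.

**Proposition 1.** Under Assumption 1, with $a=\Phi(-B-1)$, the probability that at most $ap/2$ hidden units are active is at most $\exp(-a^2p/(8\kappa))$.

In contrast, each facet $\{h_i=0\}$ holds a constant fraction of the samples. We therefore look for facets. This raises three difficulties:

1. (Search.) The chance that $p$ samples all lie on a given facet is exponentially small, and the cumulant tensors of $h$ are not diagonal.
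2. (Exactness.) A facet carries positive mass, so misplacing it even slightly costs a constant in total variation.
3. (Selection.) Other hyperplanes, such as $\{h_1+h_2=0\}$, also carry constant mass.

Proofs are given in the appendix.

## 4 Warm-up: Learning the First Layer

Suppose the second layer has been undone, so that we see each hidden unit up to an unknown scale. The marginals then determine the biases and scales. Each entry of $\Sigma$ is determined by a pairwise statistic that is monotone in that entry. This is the scheme of Wu et al. (2019) and Lei et al. (2020), which we need in the following form.

**Lemma 1.** Under Assumption 1, suppose we observe $(s_1h_1,\dots,s_ph_p)$ for unknown $s_i>0$. For $\epsilon,\delta\in(0,1/2)$, from $Cp^2\epsilon^{-2}\log(p/\delta)$ samples we can compute $\hat s$, $\hat b$ and a correlation matrix $\hat\Sigma$ in polynomial time such that, with probability at least $1-\delta$,
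$$|\hat s_i/s_i-1|\le\epsilon,\qquad |\hat b_i-b_i|\le\epsilon,\qquad |\hat\Sigma_{ij}-\Sigma_{ij}|\le\epsilon\qquad\text{for all }i,j.$$

It remains to express each $h_i$, up to scale, as an affine function of $x$.

## 5 Learning the Second Layer

Since $W$ is arbitrary, we work with properties that are invariant under invertible affine maps.

**Definition 1.** A random vector $X\in\mathbb R^p$ with nonsingular covariance $\Gamma$ is *$L$-Poincaré*, where $L\ge1$, if
$$\operatorname{Var}f(X)\le L^2\,\mathbb E[\nabla f(X)^\top\Gamma\,\nabla f(X)]$$
for all $C^1$ functions $f$ with $f(X)\in L^2$.

**Definition 2.** Let $\alpha,\gamma\in(0,1]$. An affine function $\ell$ with $\ell(X)\ge0$ almost surely and $\operatorname{Var}\ell(X)=1$ is an *$(\alpha,\gamma)$-facet* of $X$ if:

1. $\Pr(\ell=0)\ge\alpha$, and $\Pr(0<\ell\le t)\le t/\gamma$ for all $t>0$;
2. $\mathbb E[g^2\mathbf 1\{\ell=0\}]\ge\gamma\min_{t\in\mathbb R}\|g-t\ell\|_2^2$ for all affine $g$.

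The second condition says that the mass on the hyperplane spreads in every direction within it.

### 5.1 Hidden Units Are Facets

We use the Hermite expansion of Gaussian covariances into Hadamard powers (O'Donnell, 2014, Chapter 11), which Lei et al. (2020) applied to one-layer generators.

**Claim 1.** Let $y\sim\mathcal N(0,\Sigma)$ for a correlation matrix $\Sigma$, and let $\mathrm{He}_q$ be the orthonormal Hermite polynomials. Then $\mathbb E[\mathrm{He}_q(y_i)\mathrm{He}_{q'}(y_j)]=\mathbf 1\{q=q'\}\Sigma_{ij}^q$. Hence, for square-integrable $f_j=\sum_q\sigma_{q,j}\mathrm{He}_q$,
$$\operatorname{Var}\Big(\sum_j f_j(y_j)\Big)=\sum_{q\ge1}\sigma_q^\top\Sigma^{\circ q}\sigma_q .$$

Under Assumption 1, high Hadamard powers are diagonally dominant even if $\Sigma$ is singular. This remains true after conditioning on one coordinate, and gives the next lemma.

**Lemma 2.** Under Assumption 1, $h$ is $L$-Poincaré and each $h_i/\sqrt{\operatorname{Var}h_i}$ is an $(\alpha,\gamma)$-facet. Here $\alpha=\Phi(-B)$, and $L,\gamma$ depend only on $\kappa,\lambda,B$.

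We can also describe every other hyperplane of large mass.

**Lemma 3.** Under Assumption 1, let $g=\langle v,h\rangle+v_0$, where $v\neq0$ has support $S$.

1. If $|S|\le r$, then up to a null set the event $\{g=0\}$ equals $\bigcap_{j\in S}\{h_j=0\}$ when $v_0=0$, and is empty when $v_0\ne0$.
2. If $|S|>r$, then $\Pr(g=0)\le\alpha/4$, where $\alpha=\Phi(-B)$.

Thus, among affine functions that often vanish, the hidden units are those with maximal zero sets.

### 5.2 Facets Are Visible in Cumulants

Fix $\eta\in(0,1/100]$. Call $X$ *$\eta$-whitened* if $|\mathbb EX|\le1$ and $\|\Gamma-I\|\le\eta$. In this subsection $X$ is $\eta$-whitened and $L$-Poincaré. Let $K_q$ be its cumulant tensor of order $q$, put $\Lambda=2L$, and define
$$T_q=\frac{K_{q+1}}{q!\,\Lambda^{q+1}}.$$

**Lemma 4.** For all $q\ge1$ and $v\in\mathbb R^p$, we have $|T_q(v,\cdot,\dots,\cdot)|\le|v|$.

For a tuple $U=(U_2,\dots,U_Q)$ with $U_q\in(\mathbb R^p)^{\otimes(q-1)}$, define the symmetric matrix
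$$\mathcal M(U)=\sum_{q=2}^QT_q(U_q,\cdot,\cdot).$$
When the coordinates are dependent, the normal of a facet need not be an eigenvector of any one cumulant tensor. It is, however, nearly an eigenvector of a bounded combination of their contractions.

**Lemma 5.** There are $Q\ge2$ and $\beta\ge1$, depending only on $L,\alpha,\eta$, with the following property. If $\ell$ is an $(\alpha,\gamma)$-facet and $\bar u=\nabla\ell/|\nabla\ell|$, then some tuple $U$ satisfies
$$\sum_q|U_q|\le\beta,\qquad|\mathcal M(U)|\le\beta,\qquad|\mathcal M(U)\bar u-\bar u|\le2\eta.$$

The reason is as follows. Cumulants of order three and higher express $\operatorname{Cov}(X,P(\ell))$ for every polynomial $P$ with $\mathbb EP'(\ell)=0$. Because $\ell$ has an atom, we can meet this constraint by changing the slope of $P$ near zero, while keeping $P(\ell)$ close to $\ell$ in $L^2$.

## 6 Finite Sample Analysis

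Algorithm 1 makes one attempt to find a facet. Its constants $\eta,Q,H,e_0$ depend only on $L,\alpha,\gamma$. They are fixed in the appendix, together with the batch sizes and the number of rounds $J=O(\log p)$. Every batch is fresh, and a trial outputs nothing if one of its steps is undefined.

> **Algorithm 1: One trial of facet recovery**
>
> 1. Center and whiten $X$ using a sample mean and covariance.
> 2. Compute plug-in estimates $\hat T_2,\dots,\hat T_Q$. They define a map $\hat{\mathcal M}$.
> 3. Draw a tuple $G$ with independent $\mathcal N(0,1)$ entries. Set $M=\hat{\mathcal M}(G)/\tau$, where $\tau=\sqrt{8Q\log(4p)}/\eta$.
> 4. Let $V$ be the span of the eigenvectors of $M$ with eigenvalue at least $1/2$. Draw a uniform unit vector $w\in V$ and a uniform $w_0\in[-\alpha^{-1/2}-2,\ \alpha^{-1/2}+2]$. Set $g_0(x)=\langle w,x\rangle+w_0$.
> 5. For $j=0,\dots,J$, draw samples $X_1,\dots,X_n$ and let $g_{j+1}$ minimize
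> $$\sum_{t=1}^n g(X_t)^2\,\mathbf 1\{|g_j(X_t)|\le H2^{-j}e_0\}$$
> over affine $g$ with $\langle\nabla g,w\rangle=1$.
> 6. Output $g_{J+1}$ in the original coordinates.

The analysis has three steps:

1. By Lemma 4, a Gaussian contraction has spectral norm $O(\sqrt{\log p})$. With inverse polynomial probability, $G$ is correlated enough with the tuple $U$ of Lemma 5 that $M\approx\mathcal M(U)$.
2. In that case $V$ has constant dimension and nearly contains the normal of the facet, so a random guess gives a warm start (Lemma 6).
3. Each successful round of least squares halves the error. Eventually only samples on the facet are kept, and the fit is exact (Lemma 7).

### 6.1 Finding a Facet

In the next two lemmas, $X$ is $L$-Poincaré and $\ell$ is a fixed $(\alpha,\gamma)$-facet. We write $u$ for its gradient in the coordinates produced by Step 1.

**Lemma 6.** For every fixed $\eta\in(0,1/100]$, Steps 1–4 use $p^C$ samples and time. With probability at least $p^{-C}$, the transformed vector is $\eta$-whitened and
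$$|w-u|\le18\eta,\qquad\|g_0-\ell\|_2\le20\eta.$$

**Lemma 7.** One can choose $\eta,H,e_0$, $n\le Cp^2$ and $J\le C\log p$ so that, given the conclusion of Lemma 6, Step 5 returns a positive multiple of $\ell$ with probability at least $2^{-J-1}$.

Multiplying the two probabilities proves the following.

**Theorem 1.** Let $X\in\mathbb R^p$ be $L$-Poincaré. Algorithm 1 uses $p^C$ samples and time, where $C=C(L,\alpha,\gamma)$. For every $(\alpha,\gamma)$-facet $\ell$, it outputs a positive multiple of $\ell$ with probability at least $p^{-C}$.

In particular, there are at most $p^C$ such facets, and polynomially many trials list them all with high probability.

### 6.2 Recovering the Generator

> **Algorithm 2: Learning a two-layer generator**
>
> 1. Choose coordinates on the affine hull of $Cp^2$ samples.
> 2. Run $\lceil p^C\log(100p)\rceil$ independent trials of Algorithm 1, with $C$ from Theorem 1.
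> 3. Draw $n'=C\log p$ fresh samples, and let $Z(g)$ be the set of indices on which a candidate $g$ vanishes. Discard $g$ if $Z(g)$ has fewer than $\alpha n'/2$ elements. Keep one candidate for each remaining set $Z(g)$ that is maximal under inclusion, signed to have positive sample mean.
> 4. Invert the affine map $x\mapsto(g_1(x),\dots,g_p(x))$ formed by the kept candidates. Write the inverse as $g\mapsto\tilde Wg+\hat c$.
> 5. Apply Lemma 1 to $(g_1(x),\dots,g_p(x))$. Output $\hat W=\tilde W\operatorname{diag}(\hat s)$, $\hat c$, $\hat b$ and $\hat A=\hat\Sigma^{1/2}$.

To reach confidence $1-\delta$, we repeat Steps 1–4 $O(\log(1/\delta))$ times. We continue with a run whose $\hat c$ and set of normalized columns agree with the majority.

**Theorem 2.** Under Assumption 1 there is $C=C(\kappa,\lambda,B)$ such that, for all $\epsilon,\delta\in(0,1/2)$, Algorithm 2 uses $p^C\epsilon^{-2}\log(1/\delta)$ samples and $d\,(p/\epsilon)^C\log^2(1/\delta)$ time. With probability at least $1-\delta$, after a permutation of the hidden units,
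$$\hat c=c,\qquad\hat W=WD,\qquad\max_i|\hat b_i-b_i|\le\epsilon,\qquad\max_{i,j}|(\hat A\hat A^\top-AA^\top)_{ij}|\le\epsilon,$$
where $D$ is diagonal and $\|D-I\|\le\epsilon$. On this event the learned distribution is within $C\|W\|p\sqrt\epsilon$ of the target in 2-Wasserstein distance. If $\Sigma$ is nonsingular, it is also within $Cp\epsilon/\lambda_{\min}(\Sigma)$ in total variation.

Theorem 1 does not need Gaussian pre-activations, so Steps 1–4 also apply to deeper networks.

**Theorem 3.** Let $x=W\,\mathrm{ReLU}(F(z)+\xi)+c$, where $z$ and $\xi$ are independent standard Gaussian vectors and $W$ has rank $p$. Let $F:\mathbb R^k\to\mathbb R^p$ be any unknown $\sqrt\kappa$-Lipschitz map with $|\mathbb EF_i(z)|\le B$ for all $i$. Then, with probability at least $0.9$, Steps 1–4 recover $c$ exactly, and $W$ up to permutation and positive scaling of its columns. They use $p^C$ samples and $dp^C$ time, where $C=C(\kappa,B)$.

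## 7 Conclusion

Two-layer ReLU generators with a well-conditioned first layer and a second layer of full column rank can be learned in polynomial time, even when the hidden units are correlated. The result has limits. The exponent is large and grows with $\kappa$, $1/\lambda$ and $B$, and we do not know whether this is necessary. The bound on $\|\Sigma\|$ forces $p\le\kappa k$, and exact recovery uses noiseless outputs. Polynomial dependence on the conditioning remains open.

## References

- Z. Allen-Zhu and Y. Li. Forward super-resolution: How can GANs learn hierarchical generative models for real-world distributions. ICLR, 2023.
- S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.
- Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.
- A. Bakshi and P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. SODA, 2021.
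- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields, 1997.
- S. Chen, J. Li and Y. Li. Learning (very) simple generative models is hard. NeurIPS, 2022.
- S. Chen, J. Li, Y. Li and A. Zhang. Learning polynomial transformations via generalized tensor decompositions. STOC, 2023.
- L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693, 2018.
- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. FOCS, 1996.
- R. Ge, R. Kuditipudi, Z. Li and X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.
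- I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.
- D. Kingma and M. Welling. Auto-encoding variational Bayes. ICLR, 2014.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.
- P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.
- Q. Lei, J. Lee, A. Dimakis and C. Daskalakis. SGD learns one-layer networks in WGANs. ICML, 2020.
- Y. Li and Y. Liang. Provable alternating gradient descent for non-negative matrix factorization with strong correlations. ICML, 2017.
- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
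- Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Plackett. A reduction formula for normal multivariate integrals. Biometrika, 1954.
- T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
- Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. NeurIPS, 2019.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Wu, A. Dimakis and S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS, 2019.
- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

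## A Omitted Proofs for Sections 3 and 4

**Proof of Proposition 1.** The number of active units is at least $\sum_j\min(h_j,1)$. This sum has mean at least $ap$ and is a $\sqrt{\kappa p}$-Lipschitz function of $z$. Gaussian concentration gives the bound. ∎

**Proof of Lemma 1.** For a standard normal $Y$, let $m(b)=\mathbb E\,\mathrm{ReLU}(Y+b)$. For standard normals $Y,Y'$ with correlation $\rho$, let $\Psi(b,b',\rho)=\Pr(Y>-b,\,Y'>-b')$. Then
$$\Pr(h_i>0)=\Phi(b_i),\qquad\mathbb Eh_i=m(b_i),\qquad\Pr(h_i>0,h_j>0)=\Psi(b_i,b_j,\Sigma_{ij}).$$
By Hoeffding's inequality and Gaussian concentration, $C\zeta^{-2}\log(p/\delta)$ samples make all the corresponding empirical averages $\zeta$-accurate with probability at least $1-\delta$.

Clip the first frequency to $[\Phi(-B),\Phi(B)]$ and apply $\Phi^{-1}$. This gives $|\hat b_i-b_i|\le C\zeta$. Let $\hat s_i$ be the sample mean of $s_ih_i$ divided by $m(\hat b_i)$. On $[-B,B]$, the function $m$ is 1-Lipschitz and at least $m(-B)>0$, so $|\hat s_i/s_i-1|\le C\zeta$.

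For $i\ne j$, Assumption 1.2 gives $|\Sigma_{ij}|\le1-\lambda$. The derivative $\partial_\rho\Psi$ is the bivariate normal density at $(b,b')$ (Plackett, 1954). It is bounded below for $|\rho|\le1-\lambda$ and $|b|,|b'|\le B$. Also, $\Psi$ is 1-Lipschitz in each of $b,b'$. Hence the $\rho$ in this interval for which $\Psi(\hat b_i,\hat b_j,\rho)$ best matches the pair frequency is within $C\zeta$ of $\Sigma_{ij}$. Bisection finds it to accuracy $\zeta$.

Collect these values in a symmetric matrix $\tilde\Sigma$ with unit diagonal, and choose $\zeta$ so that all errors are at most $\epsilon/(2p)$. Then $\|\tilde\Sigma-\Sigma\|\le\epsilon/2$. So $\hat\Sigma=(\tilde\Sigma+\frac\epsilon2I)/(1+\frac\epsilon2)$ is a correlation matrix with entrywise error at most $\epsilon$. ∎

## B Omitted Proofs for Learning the Second Layer

### B.1 Geometry of the Hidden Units

**Claim 2.** Let $h\in[0,\infty)^p$ be a $\sqrt{\kappa'}$-Lipschitz function of a standard Gaussian vector. Suppose that, for all $i$, we have $\Pr(h_i=0)\ge\alpha$, $\Pr(0<h_i\le t)\le t$ for $t>0$, and
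$$\mathbb E[g^2\mathbf 1\{h_i=0\}]\ge c_1|v_{-i}|^2\qquad\text{for all }g=\langle v,h\rangle+v_0.\tag{1}$$
Then $h$ is $L$-Poincaré and each $h_i/\sqrt{\operatorname{Var}h_i}$ is an $(\alpha,\gamma)$-facet, with $L,\gamma$ depending only on $\kappa',\alpha,c_1$.

*Proof.* Apply (1) to a centered $g$ and average over $i=1,2$. This gives $\operatorname{Cov}(h)\succeq(c_1/2)I$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(h)\le\kappa'\mathbb E|\nabla f(h)|^2$. Therefore $h$ is $L$-Poincaré with $L^2=2\kappa'/c_1$, and $\operatorname{Cov}(h)\preceq\kappa'I$. The first facet condition follows for any $\gamma\le1/\sqrt{\kappa'}$.

For the second, let $\mathcal E$ be the left side of (1), and let $g'=g-v_ih_i$. Then $g'=g$ on $\{h_i=0\}$, and
$$\operatorname{Var}g'\le\kappa'|v_{-i}|^2\le\kappa'\mathcal E/c_1 .$$
Integrating $(\mathbb Eg')^2\le2g'^2+2(g'-\mathbb Eg')^2$ over $\{h_i=0\}$ gives $\alpha(\mathbb Eg')^2\le2\mathcal E+2\operatorname{Var}g'$. Hence $\|g'\|_2^2\le C\mathcal E$. ∎

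**Proof of Lemma 2.** We apply Claim 2 with $\kappa'=\kappa$. Only (1) needs proof. Condition on $y_i=t$, where $t\in[-b_i-1,-b_i]$. This range has probability at least $c_2$, and $h_i=0$ on it.

For $j\ne i$, write $y_j=\Sigma_{ij}t+\nu_jy_j'$, where $\nu_j^2=1-\Sigma_{ij}^2\in[\lambda,1]$ and $y'$ is centered Gaussian with a correlation matrix $\Sigma'$ as its covariance. The conditional covariance of $y_{-i}$ has norm at most $\kappa$. Its $2\times2$ principal submatrices are Schur complements in $3\times3$ principal submatrices of $\Sigma$, so they are at least $\lambda I$. Consequently
$$\|\Sigma'\|\le\kappa/\lambda,\qquad|\Sigma'_{jl}|\le1-\lambda\quad(j\ne l).$$
Since $\sum_l(\Sigma'_{jl})^2\le\|\Sigma'\|$, for $q\ge3$ we get
$$\sum_{l\ne j}|\Sigma'_{jl}|^q\le(1-\lambda)^{q-2}\kappa/\lambda .$$
By Gershgorin's theorem, $(\Sigma')^{\circ q}\succeq I/2$ for all $q\ge q_0(\kappa,\lambda)$. This step is standard in kernel eigenvalue bounds; see Nguyen and Mondelli (2020).

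Now $h_j=\nu_j\mathrm{ReLU}(y_j'+b_j')$ with $|b_j'|\le(2B+1)/\sqrt\lambda$. Consider the squared Gaussian $L^2$ distance from $\mathrm{ReLU}(\cdot+b')$ to the polynomials of degree below $q_0$. It is positive and continuous in $b'$, so it is at least $c_3$ on this compact range. All terms in Claim 1 are nonnegative, and keeping those with $q\ge q_0$ gives
$$\operatorname{Var}(g\mid y_i=t)\ge\tfrac12\lambda c_3|v_{-i}|^2 .$$
Integrating over $t$ proves (1). ∎

**Proof of Lemma 3.** Let $S(z)=\{j\in S:h_j(z)>0\}$, and call $z$ *flat* if $\sum_{j\in S(z)}v_ja_j=0$. On each region where $S(z)$ is constant, $g$ is an affine function of $z$ whose gradient is this sum. So, up to a null set, $g$ vanishes only at flat points.

If $|S|\le r$, Assumption 1.3 shows that $z$ is flat exactly when $S(z)$ is empty. There $g=v_0$, which proves the first statement.

Now let $|S|>r$. For $\rho\in[0,1]$, set $z'=\rho z+\sqrt{1-\rho^2}\,z''$, where $z''$ is an independent copy of $z$. Let $N$ be the size of the symmetric difference of $S(z)$ and $S(z')$. If both points are flat, subtracting the two relations gives a linear dependence supported on that symmetric difference. Hence $N=0$ or $N>r$.

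The mean $\mathbb EN$ is continuous in $\rho$ and vanishes at $\rho=1$. At $\rho=0$ it equals
$$\sum_{j\in S}2\Phi(b_j)\Phi(-b_j)\ge\alpha r\ge\sqrt{\kappa r}.$$
Choose $\rho$ so that $\mathbb EN=\sqrt{\kappa r}$.

Write $N=\sum_{j\in S}f_j(y_j,y_j'')$, where $y''=Az''$ and the $f_j$ are indicators. Expand each $f_j$ in the basis $\mathrm{He}_q(y_j)\mathrm{He}_{q'}(y_j'')$, and collect the coefficients in vectors $\sigma_{q,q'}$ that vanish outside $S$. For $q\ge1$, the Schur product theorem gives $\kappa I-\Sigma^{\circ q}=(\kappa I-\Sigma)\circ\Sigma^{\circ(q-1)}\succeq0$. Claim 1 and the independence of $y$ and $y''$ therefore give
$$\operatorname{Var}N=\sum_{q+q'\ge1}\sigma_{q,q'}^\top\Sigma^{\circ(q+q')}\sigma_{q,q'}\le\kappa\sum_j\operatorname{Var}f_j\le\kappa\,\mathbb EN .$$
By Chebyshev's and Markov's inequalities, $\Pr(N=0)$ and $\Pr(N>r)$ are each at most $\sqrt{\kappa/r}$.

Since $\rho\ge0$, the points $z,z'$ can be realized as conditionally i.i.d. given a common Gaussian component. Jensen's inequality yields
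$$\Pr(z\text{ is flat})^2\le\Pr(z\text{ and }z'\text{ are flat})\le2\sqrt{\kappa/r}\le\alpha^2/16.\qquad∎$$

### B.2 Cumulants

A Poincaré inequality implies exponential integrability (Bobkov and Ledoux, 1997). If $X$ is $L$-Poincaré and $g$ is affine with variance one, then
$$\mathbb E\exp\big(\pm(g-\mathbb Eg)/L\big)\le3.\tag{2}$$
Thus the moment generating function of $X$ is finite near zero. Also, there is $\chi=\chi(L)$ such that
$$\|g\|_4\le\chi\|g\|_2\qquad\text{for all affine }g.\tag{3}$$

**Proof of Lemma 4.** Define the Appell polynomials $P_q(x)$, which are symmetric tensors of order $q$, by
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}=\sum_{q\ge0}\langle P_q(x),\theta^{\otimes q}\rangle.\tag{4}$$
Then $P_0=1$. Taking expectations shows that $\mathbb EP_q(X)=0$ for $q\ge1$. Differentiating in $x_j$ shows that $\partial_j\langle P_q,S\rangle=\langle P_{q-1},S_j\rangle$ for every symmetric tensor $S$, where $S_j$ is its $j$-th slice. As $\|\Gamma\|\le2$, the Poincaré inequality gives
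$$\mathbb E\langle P_q(X),S\rangle^2\le\Lambda^2\sum_j\mathbb E\langle P_{q-1}(X),S_j\rangle^2 .$$
By induction, $\mathbb E\langle P_q(X),S\rangle^2\le\Lambda^{2q}|S|^2$.

Next put $x=X$ in (4), multiply by $\langle v,X\rangle$ and take expectations. The left side becomes the derivative of $\log\mathbb Ee^{\langle\theta,X\rangle}$ in direction $v$. Comparing terms of degree $q\ge1$ gives, for symmetric $S$,
$$\operatorname{Cov}\big(\langle v,X\rangle,\langle P_q(X),S\rangle\big)=\frac{\langle K_{q+1},v\otimes S\rangle}{q!}=\Lambda^{q+1}\langle T_q,v\otimes S\rangle.\tag{5}$$
By Cauchy–Schwarz the left side is at most $\Lambda^{q+1}|v||S|$. Take $S=T_q(v,\cdot,\dots,\cdot)$. ∎

**Proof of Lemma 5.** Let $Y=\ell(X)$ and $u=\nabla\ell$. Since $u^\top\Gamma u=1$, we have $\big||u|-1\big|\le\eta$. The atom at zero gives $1=\operatorname{Var}Y\ge\alpha(\mathbb EY)^2$, so
$$\mathbb EY\le\alpha^{-1/2},\qquad\|\ell\|_2\le\sqrt{2/\alpha}.\tag{6}$$
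Put $s=2L/\sqrt\alpha$. By (2), (6) and Jensen's inequality, $\mathbb Ee^{2Y/s}\le3e\le9$.

*A small polynomial with large mean derivative.* The Laguerre polynomials $\mathcal L_j$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$ and satisfy $\mathcal L_j(0)=1$. Set
$$N=\Big\lceil\frac{4s}{\alpha\eta}\Big\rceil,\qquad\psi=\frac1N\sum_{j=0}^{N-1}\mathcal L_j,\qquad R(t)=s\int_0^{t/s}\psi(t')^2\,dt' .$$
The polynomial $R$ has degree $Q=2N-1$ and depends only on $L,\alpha,\eta$. Since $R'\ge0$ and $R'(0)=1$, we have $\mathbb ER'(Y)\ge\alpha$. Since $\int_0^\infty\psi^2e^{-t}dt=1/N$, we have $0\le R(t)\le se^{t/s}/N$ for $t\ge0$. Hence
$$\|R(Y)\|_2\le3s/N\le\tfrac34\alpha\eta .$$

*Expansion in cumulants.* Taking $\theta$ parallel to $u$ in (4) shows that $\langle P_q(x),u^{\otimes q}\rangle=\pi_q(\ell(x))$. Here $\pi_q$ is a univariate polynomial of degree $q$ with $\pi_0=1$, and with $\pi_q'=\pi_{q-1}$ and $\mathbb E\pi_q(Y)=0$ for $q\ge1$. It follows that $\mathbb E\pi_q^{(j)}(Y)=\mathbf 1\{j=q\}$, and so
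$$R=\sum_{q=0}^Qm_q\pi_q,\qquad m_q=\mathbb ER^{(q)}(Y).$$
We have $m_1\ge\alpha$. Each $|m_q|$ is bounded in terms of $L,\alpha,\eta$, because $Y\ge0$ and $\mathbb Ee^{2Y/s}\le9$. By (5),
$$\operatorname{Cov}(X,R(Y))=m_1\Gamma u+\sum_{q=2}^Qm_q\Lambda^{q+1}T_q(u^{\otimes q},\cdot).$$

Define $U_q=-(m_q/m_1)\Lambda^{q+1}u^{\otimes(q-1)}$. Then $\sum_q|U_q|\le\beta$ for some $\beta=\beta(L,\alpha,\eta)\ge1$. Lemma 4 gives $|T_q(\bar u^{\otimes(q-1)},\cdot,\cdot)|\le1$, so $|\mathcal M(U)|\le\beta$. Finally,
$$\mathcal M(U)u=\Gamma u-\operatorname{Cov}(X,R(Y))/m_1,$$
and therefore $|\mathcal M(U)u-u|\le\eta|u|+\frac34\eta\sqrt{1+\eta}\le2\eta|u|$. ∎

## C Omitted Proofs for Sample Complexity

### C.1 The Warm Start

**Proof of Lemma 6.** *Estimation.* In coordinates where $X$ is centered and isotropic, (3) bounds the fourth moment of each coordinate. By Chebyshev's inequality, with probability at least $0.99$, a batch of $Cp^2$ samples has mean of norm at most $1/2$ and covariance within $\eta/2$ of $I$ in Frobenius norm. On this event Step 1 produces an $\eta$-whitened vector, whatever the original coordinates. Condition on it.

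Take $Q,\beta,U$ from Lemma 5. Each entry of $T_q$, $q\le Q$, is a fixed polynomial in mixed moments of order at most $Q+1$. By (2), all mixed moments of order at most $2Q+2$ are bounded by a constant. Chebyshev's inequality and a union bound show that $p^C$ samples give
$$|\hat T_q-T_q|\le\eta/\beta\qquad(2\le q\le Q)$$
with probability at least $1/2$. Condition on this too. Then $\|\hat{\mathcal M}(U)-\mathcal M(U)\|\le\eta$. The tensors $\hat T_q$ are symmetric, and $|\hat T_q(v,\cdot,\dots,\cdot)|\le2|v|$ by Lemma 4.

*Contraction.* Write $\hat{\mathcal M}(G)=\sum_aG_aM_a$, where $a$ ranges over the entries of $G$. For every $v$,
$$v^\top\Big(\sum_aM_a^2\Big)v=\sum_{q=2}^Q|\hat T_q(v,\cdot,\dots,\cdot)|^2\le4Q|v|^2 .$$
The matrix Gaussian series bound (Tropp, 2012, Theorem 4.1) states that
$$\Pr\Big(\Big\|\sum_aG_aM_a\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2\|\sum_aM_a^2\|}\Big).$$
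Hence the symmetric set $\mathcal C=\{G:\|\hat{\mathcal M}(G)\|\le\eta\tau\}$ has Gaussian measure at least $1/2$. Shifting the density and using symmetry,
$$\Pr(G-\tau U\in\mathcal C)=e^{-\tau^2|U|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}(G)\cosh(\tau\langle G,U\rangle)\big]\ge\tfrac12(4p)^{-4Q\beta^2/\eta^2}.$$
On this event $\|M-\mathcal M(U)\|\le2\eta$.

*Guessing.* We now have $|M\bar u-\bar u|\le4\eta$, so the component of $\bar u$ orthogonal to $V$ has norm at most $8\eta$. Thus $V$ contains a unit vector $w^*$ within $16\eta$ of $\bar u$. By Weyl's inequality, $\mathcal M(U)$ has at least $\dim V$ eigenvalues above $1/4$. Since $|\mathcal M(U)|\le\beta$, we get $\dim V\le16\beta^2$.

The unit sphere of $V$ is covered by at most $(3/\eta)^{\dim V}$ caps of radius $\eta$. So $|w-w^*|\le\eta$ with probability at least $(\eta/3)^{16\beta^2}$, and then $|w-u|\le18\eta$.

By (6), $|\mathbb E\ell-\langle w,\mathbb EX\rangle|\le\alpha^{-1/2}+1$. With probability $\eta/(\alpha^{-1/2}+2)$, the offset $w_0$ is within $\eta$ of $\mathbb E\ell-\langle w,\mathbb EX\rangle$. In that case $\|g_0-\ell\|_2\le18\eta\sqrt{1+\eta}+\eta\le20\eta$. The product of all these probabilities is at least $p^{-C}$. ∎

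### C.2 Exact Refinement

**Proof of Lemma 7.** Put $\gamma_0=\gamma\alpha/36$. Choose first $H$ and then $e_0$ so that
$$H\ge\frac{2\chi^2}{\gamma_0},\qquad\frac{16H^3e_0}\gamma+\frac{4\chi^4}{H^2}\le\frac{\gamma_0}{64}.\tag{7}$$
Set $\eta=\min\{1/100,\ e_0\sqrt\alpha/80\}$ and $n=\lceil64p^2\chi^4/\gamma_0^2\rceil$.

We have $|\langle u,w\rangle-1|\le18\eta\le1/2$. So $\ell^*=\ell/\langle u,w\rangle$ is a positive multiple of $\ell$ that is feasible in Step 5. By (6),
$$\|g_0-\ell^*\|_2\le20\eta+36\eta\sqrt{2/\alpha}\le e_0 .$$
Also, $\Pr(0<\ell^*\le t)\le2t/\gamma$ for all $t>0$.

Let $\mathcal A$ be the $p$-dimensional space of affine $g$ with $\langle\nabla g,w\rangle=0$. Write $g\in\mathcal A$ as $t\ell+f$ with $\|f\|_2$ minimal. The constraint gives $|t|\le2|\nabla f|\le3\|f\|_2$, so $\|g\|_2\le6\|f\|_2/\sqrt\alpha$ by (6). Definition 2 now yields
$$\mathbb E[g^2\mathbf 1\{\ell=0\}]\ge\gamma_0\|g\|_2^2\qquad(g\in\mathcal A).\tag{8}$$

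Consider round $j$, conditionally on the past. Put $e_j=2^{-j}e_0$ and $\Delta=g_j-\ell^*$, and suppose that $\|\Delta\|_2\le e_j$. Let $E=\{|g_j|\le He_j\}$, and let $\hat{\mathbb E}$ denote the average over the new batch.

*Curvature.* The event $\{\ell=0\}\setminus E$ implies $|\Delta|>He_j$, so it has probability at most $H^{-2}$. By (3), (7), (8) and Cauchy–Schwarz,
$$\mathbb E[g^2\mathbf 1_E]\ge(\gamma_0-\chi^2/H)\|g\|_2^2\ge\tfrac12\gamma_0\|g\|_2^2\qquad(g\in\mathcal A).$$
In an $L^2$-orthonormal basis of $\mathcal A$, the empirical matrix of this quadratic form has mean squared Frobenius error at most $p^2\chi^4/n$. So, with probability at least $3/4$, we have $\hat{\mathbb E}[g^2\mathbf 1_E]\ge\frac14\gamma_0\|g\|_2^2$ for all $g\in\mathcal A$.

The minimizer satisfies $\hat{\mathbb E}[g_{j+1}g\mathbf 1_E]=0$ for $g\in\mathcal A$, and $g_{j+1}-\ell^*\in\mathcal A$. On the event just described, the Pythagorean identity therefore gives
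$$\|g_{j+1}-\ell^*\|_2^2\le\frac4{\gamma_0}\hat{\mathbb E}[(g_{j+1}-\ell^*)^2\mathbf 1_E]\le\frac4{\gamma_0}\hat{\mathbb E}[(\ell^*)^2\mathbf 1_E].\tag{9}$$

*Halving.* On $E\cap\{\ell^*>2He_j\}$ we have $|\Delta|>\ell^*/2>He_j$. Thus
$$\mathbb E[(\ell^*)^2\mathbf 1_E]\le(2He_j)^2\,\frac{4He_j}\gamma+4\,\mathbb E[\Delta^2\mathbf 1\{|\Delta|>He_j\}]\le e_j^2\Big(\frac{16H^3e_j}\gamma+\frac{4\chi^4}{H^2}\Big)\le\frac{\gamma_0e_j^2}{64}.$$
By Markov's inequality, the right side of (9) is at most $e_j^2/4$ with probability at least $3/4$. So $\|g_{j+1}-\ell^*\|_2\le e_{j+1}$ with probability at least $1/2$.

*The last round.* On $E\cap\{\ell>0\}$, either $|\Delta|>\sqrt{e_j}$ or $0<\ell^*\le He_j+\sqrt{e_j}$. Hence
$$\Pr(E\cap\{\ell>0\})\le e_j+2(He_j+\sqrt{e_j})/\gamma .$$
Let $J$ be the first index at which this bound is at most $1/(4n)$. Then $2^J\le Cn^2$. In round $J$, with probability at least $3/4$, every kept sample has $\ell=0$, and the right side of (9) vanishes. So $g_{J+1}=\ell^*$ with probability at least $1/2$. Multiplying over the $J+1$ rounds completes the proof. ∎

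### C.3 Omitted Proofs of the Main Theorems

**Proof of Theorem 2.** *Candidates.* By Lemma 2 and the first paragraph of the proof of Lemma 6, the samples in Step 1 affinely span $c+\operatorname{range}(W)$ with probability at least $0.99$. In coordinates on this space, $x$ is an invertible affine image of $h$. By Lemma 2 and Theorem 1, Step 2 misses a given hidden unit with probability at most $1/(100p)$. So it finds a positive multiple of every $h_i$ with probability at least $0.99$. Condition on such a list. All its members are nonconstant.

*Selection.* Let $Z_i=Z(h_i)$. For $i\ne j$, the probability $\Pr(h_i=0,\,h_j>0)$ is bounded below by a constant, since $|\Sigma_{ij}|\le1-\lambda$ and the biases are bounded. By Lemma 3, Hoeffding's inequality and a union bound over the list, the following all hold with probability at least $0.99$:

- Every multiple of a hidden unit in the list survives the threshold $\alpha n'/2$.
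- Every candidate whose support, as a function of $h$, has more than $r$ elements is discarded.
- $Z_i\not\subseteq Z_j$ for all $i\ne j$.

By Lemma 3, almost surely each surviving candidate then has $v_0=0$ and $Z(g)=\bigcap_{j\in S}Z_j$. If $|S|\ge2$, this is a proper subset of $Z_i$ for $i\in S$, so it is not maximal. Conversely, $Z_i\subseteq Z(g)$ forces $S=\{i\}$, so each $Z_i$ is maximal. Step 3 thus keeps exactly $p$ functions, and after relabeling $g_i=s_ih_i$ with $s_i>0$.

*Parameters.* Step 4 returns $\hat c=c$ and $\tilde W=W\operatorname{diag}(s)^{-1}$. This happens with probability above $0.9$, and the majority vote raises it to $1-\delta/2$. Lemma 1, run on fresh samples with confidence $1-\delta/2$, gives the parameter bounds with $D=\operatorname{diag}(\hat s_i/s_i)$. The sample and time bounds follow by adding those of Theorem 1 and Lemma 1 over all calls.

*Distances.* Put $b'=D\hat b$ and $\Sigma'=D\hat\Sigma D$. By homogeneity of ReLU, the target and learned distributions are the images of $\mathcal N(b,\Sigma)$ and $\mathcal N(b',\Sigma')$ under the same $\|W\|$-Lipschitz map $t\mapsto W\,\mathrm{ReLU}(t)+c$. Moreover,
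$$|b'-b|\le C\sqrt p\,\epsilon,\qquad|\Sigma'-\Sigma|\le Cp\epsilon.$$
The Powers–Størmer inequality gives $|\Sigma^{1/2}-\Sigma'^{1/2}|^2\le\sqrt p\,|\Sigma-\Sigma'|$. Coupling the two Gaussians through these square roots proves the Wasserstein bound.

For nonsingular $\Sigma$, the total variation distance between the two Gaussians is at most a universal constant times
$$|\Sigma^{-1/2}(b'-b)|+|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}|$$
(Devroye et al., 2018). This is at most $Cp\epsilon/\lambda_{\min}(\Sigma)$, and applying a common map cannot increase total variation. ∎

**Proof of Theorem 3.** The vector $h=\mathrm{ReLU}(F(z)+\xi)$ is $\sqrt{\kappa+1}$-Lipschitz in $(z,\xi)$. Put $B'=B+2\sqrt\kappa$. Since $\operatorname{Var}F_i\le\kappa$, Chebyshev's inequality gives $\Pr(|F_i|\le B',\,|F_j|\le B')\ge1/2$ for all $i,j$.

Given $z$, the coordinates of $h$ are independent rectified Gaussians. Therefore $\Pr(0<h_i\le t)\le t$, and
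$$\Pr(h_i=0)\ge\alpha:=\tfrac12\Phi(-B'),\qquad\Pr(h_i=0,\,h_j>0)\ge\tfrac12\Phi(-B')^2\quad(i\ne j).$$
Let $c_4>0$ be the minimum of $\operatorname{Var}\mathrm{ReLU}(t+\xi_1)$ over $|t|\le B'$. Conditioning on $(z,\xi_i)$ gives, for $g=\langle v,h\rangle+v_0$,
$$\mathbb E[g^2\mathbf 1\{h_i=0\}]\ge\sum_{j\ne i}v_j^2\,\mathbb E\big[\Phi(-F_i)\operatorname{Var}(h_j\mid z)\big]\ge\alpha c_4|v_{-i}|^2 .$$
So Claim 2 applies, and Theorem 1 finds each hidden unit.

The vector $F(z)+\xi$ has a density. On each of its orthants, $g$ is an affine function of that vector, and is nonconstant unless all units in the support of $v$ are inactive. Hence the first conclusion of Lemma 3 holds for supports of every size. The analysis of Steps 1–4 in the proof of Theorem 2 now applies, with no need to discard large supports. ∎
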